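# Estimation of low rank quantum channels: minimax bounds in the diamond norm in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal C$ be the set of Choi matrices of quantum channels with input dimension $d$ and output dimension $m\ge d$. An unknown $J\in\mathcal C$ of rank $r$ is to be estimated in the diamond norm from $n$ single uses of the channel. The standard unbiased estimator of $J$ is about $\sqrt d$ times more accurate in the injective tensor norm than in the operator norm, but the injective norm is NP-hard to compute. We show that this gain can nevertheless be realized in polynomial time. From any matrix within injective distance $\eta$ of $J$, a greedy procedure based on $O(r\log(1/\eta))$ projections onto the set of density matrices produces a channel within diamond distance $O(r\eta)$ of $J$. The theorem extends to general linear constraints on a positive semidefinite matrix. Under the tensor PCA conjecture, it fails if trace preservation is relaxed to an inequality. Together with matching lower bounds, it shows that, for $r\ge4$ and $m\ge 8$, the minimax rate in the diamond norm and in the squared Bures distance is
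$$
\sigma\sqrt{\frac{m\,r\,(r\wedge m)}{n}}\ \bigwedge\ 1 ,
$$
where $\sigma^2=d^3m$ for random Pauli measurements and $\sigma^2=d^2$ for the best nonadaptive design. This rate is attained in polynomial time, without logarithmic factors and without knowledge of the rank.

## 1. Introduction

Write $\mathbb M_N$ for the space of complex $N\times N$ matrices with inner product $\langle A,B\rangle={\rm tr}(AB^*)$, $\mathbb H_N$ for its Hermitian part and $\|\cdot\|_p$ for the Schatten norms. Let
$$
\mathcal S_N:=\{S\in\mathbb H_N:S\succcurlyeq0,\ {\rm tr}(S)=1\}
$$
be the set of density matrices and let $\pi_{\mathcal S_N}$ be the Hilbert–Schmidt projection onto it.

A linear map $\Phi:\mathbb M_d\to\mathbb M_m$ is determined by its *Choi matrix*
$$
J=\sum_{i,j=1}^d e_ie_j^*\otimes\Phi(e_ie_j^*)\in\mathbb M_N,\qquad N:=dm .
$$
The map is a *quantum channel* if $J$ belongs to
$$
\mathcal C:=\{J\in\mathbb H_N:J\succcurlyeq0,\ {\rm tr}_2J=I_d\},
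$$
where ${\rm tr}_2$ is the partial trace over $\mathbb C^m$. The linear constraint says that $\Phi$ preserves the trace. The rank of $J$ is the Kraus rank of the channel, and $\mathcal C_r$ denotes the set of $J\in\mathcal C$ of rank at most $r$. For $d=1$, channels are just density matrices.

In *quantum process tomography*, $J$ is estimated from $n$ experiments, each using the channel once. The operationally meaningful loss is the *diamond norm* $\|\hat J-J\|_\diamond$. It is the largest nuclear norm error in the predicted output over all inputs, including inputs entangled with an auxiliary system.

For $d=1$, minimax lower bounds were obtained by Koltchinskii and Xia [16] (see also [9]). Xia and Koltchinskii [24] showed that they are attained, up to logarithmic factors, by projecting an unbiased estimator onto the density matrices. Their argument has two steps: the projection is also a nearest density matrix in the operator norm, and an operator norm error $\eta$ at a state of rank $r$ implies a nuclear norm error $O(r\eta)$. Guţă, Kahn, Kueng and Tropp [12] treated other measurements, and Surawy-Stepney, Kahn, Kueng and Guţă [21] extended the method to channels. For $d=m$, these results give diamond norm accuracy $\varepsilon$, up to logarithmic factors, from $r^2d^6/\varepsilon^2$ Pauli measurements or from $r^2d^4/\varepsilon^2$ measurements in suitable bases.

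Without a rank constraint, the optimal sample size is $d^3m^3/\varepsilon^2$ (Oufkir [20]; Bravo-Prieto, Gong and Mele [3]). Protocols that keep quantum memory between uses of the channel were studied in [5, 18]. The closest work to the present one is by Chen and Oufkir [6]. They showed that order $r^2dm/\varepsilon^2$ single uses are necessary and, up to a logarithmic factor, sufficient when the inputs are chosen *adaptively*. Their nonadaptive bound depends on the channel and has this order under a spectral gap condition.

This paper concerns a design fixed in advance and channels with no spectral gap. Here the two step argument meets a computational obstacle. The operator norm of the noise is too large by a factor $\sqrt d$. The norm that has the right size is the injective tensor norm
$$
\|X\|_\vee:=\max\bigl\{|\langle X(x\otimes y),x'\otimes y'\rangle|:\ |x|=|x'|=|y|=|y'|=1\bigr\},
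$$
which is NP-hard to compute [11]. At the optimal sample size, $J$ can have components that matter in the diamond norm although their eigenvalues are $\sqrt d$ times smaller than the operator norm of the noise. Finding such components in a general tensor is the tensor PCA problem [19], in the regime where it is believed to be intractable.

Our main goal is to show that trace preservation removes this obstacle. Theorem 4 provides a polynomial time procedure $(Z,\eta)\mapsto\check J\in\mathcal C$ such that, for all $r$ and all $J\in\mathcal C_r$,
$$
\|Z-J\|_\vee\le\eta\quad\Longrightarrow\quad\|\check J-J\|_\diamond\lesssim r\eta .
\tag{1.1}
$$
The statement is deterministic and its constant is free of the dimensions. With the lower bounds of Theorem 1, it leads to the exact order of the sample size for every rank $r\ge4$. For $d=m$, this order is $r(r\wedge d)d^5/\varepsilon^2$ for random Pauli measurements and $r(r\wedge d)d^3/\varepsilon^2$ for the best nonadaptive design. For $r\le d$, both are smaller by a factor $d$ than the bounds obtained from [21, 24].

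The procedure combines the projection of [24] with two classical ideas: Nyström approximation controlled by ridge leverage scores [1], and Wynn's algorithm [23] for the $D$-optimal designs of Kiefer and Wolfowitz [15]. As in [6], it searches for an informative input, but it makes no new experiments. The new point is that the linear constraints allow the whole search to be run on a single noisy matrix, at noise levels far beyond the reach of spectral methods.

Below, $C,c,c',\dots$ are positive numerical constants, $A\lesssim B$ means $A\le CB$, and $|\cdot|$ is the Euclidean norm.

## 2. Preliminaries

### 2.1. Distances between channels

Let $\Omega\subset\mathbb H_N$ be a nonempty compact convex set of positive semidefinite matrices. Define
$$
\mathcal C(\Omega):=\{J\succcurlyeq0:\langle J,\omega\rangle=1\text{ for all }\omega\in\Omega\},\qquad
\|X\|_{\Omega,p}:=\max_{\nu,\omega\in\Omega}\|\nu^{1/2}X\omega^{1/2}\|_p .
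$$
For $J\in\mathcal C(\Omega)$ and $\omega\in\Omega$, the matrix $J_\omega:=\omega^{1/2}J\omega^{1/2}$ is a density matrix. For a matrix $F$ with $N$ rows, put $|F|_\Omega:=\max_{\nu\in\Omega}\|\nu^{1/2}F\|_2$. By Hölder's inequality,
$$
\|FBG^*\|_{\Omega,1}\le|F|_\Omega\|B\|_\infty|G|_\Omega ,\qquad
\max_{\nu\in\Omega}|\langle X,\nu\rangle|\le\|X\|_{\Omega,1}.
\tag{2.1}
$$
Taking $F=G=X^{1/2}$ shows that the second inequality is an equality for $X\succcurlyeq0$.

Channels correspond to
$$
\Omega=\{w\otimes I_m:w\in\mathcal S_d\}.
\tag{2.2}
$$
In this case $\mathcal C(\Omega)=\mathcal C$, and the matrices $J_\omega$ are, up to isometries, the outputs of ${\rm id}\otimes\Phi$ on pure inputs. The norm $\|\cdot\|_{\Omega,1}$ is the diamond norm, and for Hermitian $X$ its maximum is attained with $\nu=\omega$ [22, Section 3.3].

Also, $\|\cdot\|_{\Omega,\infty}=\|\cdot\|_\vee$. Indeed, if $w=\sum_iw_ix_ix_i^*$ is a spectral decomposition and $u=\sum_ix_i\otimes u_i$ is a unit vector, then $(w^{1/2}\otimes I_m)u=\sum_i\sqrt{w_i}\,x_i\otimes u_i$ with $\sum_i\sqrt{w_i}|u_i|\le1$. This gives one inequality, and $w$ of rank one gives the other.

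For density matrices, let $H^2(S,S'):=2-2\|S^{1/2}S'^{1/2}\|_1$ be the squared Bures distance and let $K(S\|S'):={\rm tr}\,S(\log S-\log S')$ be the relative entropy. Their versions for channels are
$$
H^2_\diamond(J,J'):=\max_{\omega\in\Omega}H^2(J_\omega,J'_\omega),\qquad K_\diamond(J\|J'):=\sup_{\omega\in\Omega}K(J_\omega\|J'_\omega).
$$
The standard inequalities for states (see [24, Section 2.1]) give
$$
H^2_\diamond(J,J')\le\|J-J'\|_\diamond\wedge K_\diamond(J\|J').
\tag{2.3}
$$

Finally, $\|X\|_{2\to2}$ denotes the norm of the map with Choi matrix $X$ when $\mathbb M_d$ and $\mathbb M_m$ carry their Hilbert–Schmidt norms. For Hermitian $X$, this map has a real matrix in Hermitian orthonormal bases, so
$$
\|X\|_{2\to2}=\max\{\langle X,A\otimes B\rangle:A\in\mathbb H_d,\ B\in\mathbb H_m,\ \|A\|_2=\|B\|_2=1\}.
$$

### 2.2. Sampling models

In all statistical statements we assume that $d\le m$.

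An experiment that uses the channel once, with any auxiliary system, input and measurement, is described by a *tester* [3, 7]. This is a measure $\mathsf T$ on the outcome space, with positive semidefinite values in $\mathbb H_N$ and total mass $w\otimes I_m$ for some $w\in\mathcal S_d$. The outcome has distribution $\langle J,\mathsf T(\cdot)\rangle$. We can always write
$$
\mathsf T(dz)=T_z\,\lambda(dz),\qquad T_z\in\mathcal S_N,
\tag{2.4}
$$
where $\lambda={\rm tr}\,\mathsf T$ has total mass $m$.

A *nonadaptive design* is a sequence of $n$ testers, possibly random, chosen before any outcome is seen and known to the statistician. Given the design, the outcomes are independent.

In each of the next two examples, we define a noise level $\sigma$ and a random matrix $Z_1$, computed from one experiment, with $\mathbb E Z_1=J$.

**Example 1: Pauli measurements.** Let $d,m$ be powers of $2$. Sending half of a maximally entangled state through the channel produces the state $J/d$. One of the $N^2$ tensor products $P$ of Pauli matrices (the identity included) is picked uniformly and measured. The outcome $Y\in\{-1,1\}$ satisfies $\mathbb E(Y|P)=\langle J,P\rangle/d$. This is the Pauli trace regression model of [24] for the density matrix $J/d$. Set
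$$
Z_1:=dN\,YP,\qquad\sigma^2:=d^2N=d^3m .
$$
Then $\mathbb EZ_1=J$, because the matrices $P/\sqrt N$ form an orthonormal basis.

**Example 2: random inputs and random bases.** A unit vector $x\in\mathbb C^d$ is drawn uniformly and the pure state $\bar x$ is sent through the channel. The output is measured in a uniformly random orthonormal basis, and the observed basis vector $y$ is recorded. No auxiliary system is needed. The pair $(x,y)$ has density $m\langle J,xx^*\otimes yy^*\rangle$ with respect to the product of the uniform distributions. Set
$$
Z_1:=d\,\bigl((d+1)xx^*-I_d\bigr)\otimes\bigl((m+1)yy^*-I_m\bigr),\qquad\sigma^2:=d^2 .
$$
Unbiasedness follows by applying in each factor the identity
$$
\mathbb E\langle Ax,x\rangle xx^*=\frac{A+{\rm tr}(A)I_d}{d(d+1)},\qquad A\in\mathbb H_d.
\tag{2.5}
$$

### 2.3. Minimax lower bounds

Denote
$$
\varepsilon_n(r):=\sigma\sqrt{\frac{m\,r\,(r\wedge m)}{n}}\ \bigwedge\ 1 .
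$$

**Theorem 1.** *Let $m\ge8$ and $4\le r\le N$. Consider either an arbitrary nonadaptive design, with $\sigma^2=d^2$, or the Pauli design of Example 1, with $\sigma^2=d^3m$. There exist constants $c,c'>0$ such that*
$$
\inf_{\hat J}\sup_{J\in\mathcal C_r}\mathbb P_J\bigl\{H_\diamond^2(\hat J,J)\ge c\,\varepsilon_n(r)\bigr\}\ge c',
$$
*where the infimum is over all estimators with values in $\mathcal C$. The same bound holds for $\|\hat J-J\|_\diamond$ and for $K_\diamond(J\|\hat J)$.*

The proof is given in Section 5.

## 3. Main Results

We first describe the procedure for a general set $\Omega$. Its inputs are $Z\in\mathbb H_N$ and $\mu\in(0,1]$. For $\omega\in\Omega$, define
$$
\check S_\omega:=\pi_{\mathcal S_N}(\omega^{1/2}Z\omega^{1/2}),\qquad
\check D_\omega:={\rm tr}\bigl(\check S_\omega(\check S_\omega+\mu I)^{-1}\bigr),
$$
$$
Z(\omega):=Z\omega^{1/2}\,\check S_\omega(\check S_\omega+\mu I)^{-2}\,\omega^{1/2}Z,\qquad
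\check h_\omega:=\max_{\nu\in\Omega}\bigl(1-\langle Z(\omega),\nu\rangle\bigr).
$$
The matrix $Z(\omega)\succcurlyeq0$ is a regularized Nyström approximation. It estimates the part of $J$ that is visible on the input $\omega$. The number $1-\langle Z(\omega),\nu\rangle$ is the probability that this part leaves unexplained on the input $\nu$.

**Greedy procedure.** Start from any $\omega\in\Omega$. While $\check h_\omega>8\mu\check D_\omega$, take a maximizer $\nu$ in the definition of $\check h_\omega$ and update
$$
\omega\leftarrow(1-t)\omega+t\nu,\qquad t:=\frac1{4\check D_\omega}.
\tag{3.1}
$$
Return $\check Z:=Z(\omega)$ and $\check D:=\check D_\omega$ for the final $\omega$.

Since $\check D_\omega\ge(1+\mu)^{-1}\ge1/2$, we always have $t\le1/2$. So that the output is defined for every $Z$, the loop is interrupted after $4N\log(e+e/\mu)$ updates.

For channels, the output is normalized as follows. With $B:=I_d-{\rm tr}_2\check Z$ and $\kappa:=\|B\|_\infty$, let
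$$
\check J:=\frac1{1+\kappa}\Bigl(\check Z+(B+\kappa I_d)\otimes\frac{I_m}m\Bigr)\in\mathcal C .
$$
For any $J\in\mathcal C$, (2.1) gives $\kappa\le\|\check Z-J\|_\diamond$. Therefore
$$
\|\check J-J\|_\diamond\le\|\check Z-J\|_\diamond+\|B+\kappa I_d\|_\infty+\kappa\|J\|_\diamond\le4\|\check Z-J\|_\diamond .
\tag{3.2}
$$

In Example 1 or 2, let $\hat Z:=n^{-1}(Z_1+\dots+Z_n)$. Fix a confidence parameter $\alpha\ge1$ and put
$$
\Delta:=\sigma\sqrt{\frac{\alpha m}n},\qquad\mu:=C_0\Delta ,
$$
with a constant $C_0$ chosen below. If $\mu>1$, let $\hat J$ be any channel. Otherwise, run the procedure with $Z=\hat Z$ and define $\hat J$ by the following rule.

* If $\check D\le2m$, then $\hat J:=\check J$.
* If $\check D>2m$, then $\hat J$ minimizes $\|\hat Z-J'\|_{2\to2}$ over $J'\in\mathcal C$, up to an additive error $\mu$.

The second case is a semidefinite program. It is needed only for ranks larger than $m$. The estimator does not use the rank and is computable in polynomial time (see Section 6).

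**Theorem 2.** *In Examples 1 and 2, for all $1\le r\le N$,*
$$
\sup_{J\in\mathcal C_r}\mathbb P_J\bigl\{\|\hat J-J\|_\diamond\ge C\sqrt\alpha\,\varepsilon_n(r)\bigr\}\le e^{-\alpha m},
$$
*and the same bound holds for $H^2_\diamond(\hat J,J)$. Moreover, if $\gamma:=\varepsilon_n(1)$ and $\hat J^{\gamma}:=(1-\gamma)\hat J+\gamma I_N/m$, then*
$$
\sup_{J\in\mathcal C_r}\mathbb P_J\bigl\{K_\diamond(J\|\hat J^\gamma)\ge C\sqrt\alpha\,\varepsilon_n(r)\log(eN/\gamma)\bigr\}\le e^{-\alpha m}.
$$

Thus the bounds of Theorem 1 are attained up to constants for the diamond and Bures distances, and up to a logarithmic factor for the relative entropy. In particular, the design of Example 2 is optimal among all nonadaptive designs.

Exact low rank is not needed. Define the *effective rank* of $J\in\mathcal C(\Omega)$ at level $\mu$ by
$$
r_\mu(J):=\max_{\omega\in\Omega}D_\omega,\qquad D_\omega:={\rm tr}\bigl(J_\omega(J_\omega+\mu I)^{-1}\bigr).
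$$
Clearly, $r_\mu(J)\le{\rm rank}(J)$. More generally, let $J'$ be any matrix of rank $r$. By the Eckart–Young–Mirsky theorem, the eigenvalues of $J_\omega$ beyond the $r$ largest sum to at most $\|J-J'\|_{\Omega,1}$. Hence
$$
\mu\,r_\mu(J)\le\inf_{J'\in\mathbb M_N}\bigl[\mu\,{\rm rank}(J')+\|J-J'\|_{\Omega,1}\bigr].
\tag{3.3}
$$

**Theorem 3.** *In Examples 1 and 2, suppose that $\mu\le1$. For every $J\in\mathcal C$, with probability at least $1-e^{-\alpha m}$,*
$$
\|\check J-J\|_\diamond\le76\,\mu\check D\le84\inf_{J'\in\mathbb M_N}\bigl[\mu\,{\rm rank}(J')+\|J-J'\|_\diamond\bigr].
$$

The middle term is computed from the data. It is the radius of a confidence ball in the diamond norm that is valid for all channels and adapts to approximate low rank.

Both theorems rest on the following deterministic result, which is the central result of the paper.

**Theorem 4.** *Let $\Omega$ be any nonempty compact convex set of positive semidefinite matrices. Let $J\in\mathcal C(\Omega)$, $\mu\in(0,1]$ and $Z\in\mathbb H_N$ satisfy*
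$$
\|Z-J\|_{\Omega,\infty}\le\frac\mu{100}.
$$
*Then the greedy procedure meets its stopping condition after at most $4r_\mu(J)\log(e+e/\mu)$ updates, and*
$$
\|\check Z-J\|_{\Omega,1}\le19\,\mu\check D\le21\,\mu\,r_\mu(J).
$$

With (3.2) and $\mu=100\eta$, this gives (1.1), which is trivial for $\eta>1/100$.

**Remark 1.** The set $\Omega$ enters the procedure only through maximization of linear functions. For $\Omega=\{I_N\}$, the theorem gives a bound of the same order as the nuclear norm bound of [24, Theorem 8]. It also applies to multi-time quantum processes (quantum combs [7]). There $\Omega$ consists of the normalizations of interactive testers, linear maximization over $\Omega$ is a semidefinite program, and $\|\cdot\|_{\Omega,1}$ dominates the strategy norm [13].

Theorem 4 is proved in Section 4. To deduce Theorems 2 and 3, we need two lemmas. The first is a variant of [24, Lemma 1].

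**Lemma 1.** *If $J\in\mathcal C_r$ and $J'\in\mathcal C$, then $\|J-J'\|_\diamond\le2\sqrt r\,\|J-J'\|_{2\to2}$.*

*Proof.* Let $X=J-J'$ and $\omega=w\otimes I_m$, where $w=\sum_iw_ix_ix_i^*$ is a spectral decomposition. The matrix $J_\omega-J'_\omega$ has trace zero and at most $r$ positive eigenvalues. Hence $\|J_\omega-J'_\omega\|_1\le2\sqrt r\|J_\omega-J'_\omega\|_2$. Each block $X_{ij}=(x_i^*\otimes I_m)X(x_j\otimes I_m)$ is the image of a matrix of unit Hilbert–Schmidt norm under the map with Choi matrix $X$. Therefore
$$
\|J_\omega-J'_\omega\|_2^2=\sum_{i,j}w_iw_j\|X_{ij}\|_2^2\le\|X\|_{2\to2}^2 .\qquad\square
$$

The second lemma uses scalar concentration and nets, as was done for the operator norm in [3, 12].

**Lemma 2.** *There is a constant $C_1\ge1$ such that, in Examples 1 and 2, for every $J\in\mathcal C$, with probability at least $1-e^{-\alpha m}$,*
$$
\|\hat Z-J\|_\vee\le C_1(\Delta+\Delta^2),\qquad\|\hat Z-J\|_{2\to2}\le C_1\sqrt m\,(\Delta+m\Delta^2).
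$$

*Proof.* Let $A\in\mathbb H_d$, $B\in\mathbb H_m$ and $\|A\|_2=\|B\|_2=1$. We claim that, for all integers $k\ge2$,
$$
\mathbb E|\langle Z_1,A\otimes B\rangle|^k\le k!\,C^k\sigma^2\bigl(\sigma^2\|B\|_1\bigr)^{k-2}.
\tag{3.4}
$$
In Example 1, the second moment equals $\sigma^2$ by Parseval's identity, and $|\langle Z_1,A\otimes B\rangle|\le dN\|A\|_1\|B\|_1\le\sigma^2\|B\|_1$. This gives (3.4).

In Example 2, $\langle Z_1,A\otimes B\rangle=d\,\xi\zeta$, where
$$
\xi=(d+1)\langle Ax,x\rangle-{\rm tr}A,\qquad\zeta=(m+1)\langle By,y\rangle-{\rm tr}B .
$$
We have $|\xi|\le\|(d+1)xx^*-I_d\|_2\le2d$, and (2.5) gives $\mathbb E\xi^2=(d+1-({\rm tr}A)^2)/d\le2$.

Let $B_0$ be the traceless part of $B$, so that $\zeta=(m+1)\langle B_0y,y\rangle+{\rm tr}(B)/m$. Suppose first that $y$ is uniform, and write $y=g/|g|$ with $g$ a standard complex Gaussian vector. Then $m\langle B_0y,y\rangle=\mathbb E(\langle B_0g,g\rangle|y)$. The variable $\langle B_0g,g\rangle$ is a linear combination of independent centered exponential variables, with coefficient vector of length at most one. Its $L_k$-norm is thus at most $Ck$. By Jensen's inequality, the same is true of $\zeta$.

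The actual conditional density of $y$ given $x$ is $m\langle Sy,y\rangle$ with $S\in\mathcal S_m$. By (2.5), its $L_2$-norm is at most $\sqrt2$. The Cauchy–Schwarz inequality now gives $\mathbb E(|\zeta|^k|x)\le k!\,C^k$. Since $\mathbb E|\xi|^k\le2(2d)^{k-2}$ and $\|B\|_1\ge1$, (3.4) follows.

Let $W=\hat Z-J$. By (3.4) and Bernstein's inequality [2, Theorem 2.10], with probability at least $1-2e^{-t}$,
$$
|\langle W,A\otimes B\rangle|\lesssim\sigma\sqrt{\frac tn}+\sigma^2\|B\|_1\frac tn .
\tag{3.5}
$$
The norm $\|W\|_\vee$ is at most twice the maximum of $|{\rm tr}(W(xx'^*\otimes yy'^*))|$ over $1/8$-nets of the four spheres. There are at most $17^{8m}$ such quadruples. By polarization, $xx'^*$ and $yy'^*$ are each linear combinations of four rank one projections, with coefficients of total modulus $2$. A union bound in (3.5), with $\|B\|_1=1$ and $t=C\alpha m$, gives the first inequality.

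For the second, use $1/4$-nets of the unit spheres of $\mathbb H_d$ and $\mathbb H_m$, which give at most $9^{2m^2}$ pairs. Apply (3.5) with $\|B\|_1\le\sqrt m$ and $t=C\alpha m^2$. $\square$

*Proof of Theorems 2 and 3.* Take $C_0=200C_1$. The diameter of $\mathcal C$ in the diamond norm is at most $2$, so we may assume that $\mu\le1$. On the event of Lemma 2, $\|\hat Z-J\|_\vee\le2C_1\Delta=\mu/100$. Theorem 3 follows from Theorem 4, (3.2) and (3.3).

Now let $J\in\mathcal C_r$ and stay on the same event, so that $\check D\le21r/19$. If $\check D\le2m$, then
$$
\|\hat J-J\|_\diamond\le76\mu\check D\lesssim\Delta(r\wedge m)\le\Delta\sqrt{r(r\wedge m)} .
$$
If $\check D>2m$, then $r>m$, and the required bound is trivial unless $m\Delta\le1$. When $m\Delta\le1$, Lemmas 1 and 2 give
$$
\|\hat J-J\|_\diamond\le2\sqrt r\bigl(2\|\hat Z-J\|_{2\to2}+\mu\bigr)\lesssim\Delta\sqrt{rm}.
$$
This proves the diamond norm bound. The Bures bound follows from (2.3).

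For the relative entropy, we use Frenkel's formula [10] in the form given in [14]:
$$
K(S\|S')=\int_1^\infty\Bigl(\frac{{\rm tr}(S-tS')_+}t+\frac{{\rm tr}(S'-tS)_+}{t^2}\Bigr)dt .
$$
Both traces are at most $\frac12\|S-S'\|_1$. If $S\preccurlyeq\beta S'$, the first one vanishes for $t\ge\beta$, so $K(S\|S')\le\frac12\|S-S'\|_1\log(e\beta)$. It remains to note that $J\preccurlyeq dI_N\preccurlyeq(N/\gamma)\hat J^\gamma$ and $\|\hat J^\gamma-J\|_\diamond\le\|\hat J-J\|_\diamond+2\gamma$. $\square$

## 4. Proof of Theorem 4

Put $\epsilon=1/100$ and $W=Z-J$, and factor $J=LL^*$. Fix $\omega\in\Omega$. In Lemmas 3–5, we write $S=J_\omega$ and drop the subscript from $\check S_\omega,D_\omega,\check D_\omega,\check h_\omega$.

By [24, Theorem 7], $\pi_{\mathcal S_N}(X)$ minimizes $\|X-S'\|_\infty$ over $S'\in\mathcal S_N$, for every $X\in\mathbb H_N$. Since $\|\omega^{1/2}Z\omega^{1/2}-S\|_\infty\le\epsilon\mu$, it follows that
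$$
\|\check S-S\|_\infty\le2\epsilon\mu .
\tag{4.1}
$$
The matrix $\check S$ may have large rank. Its effective rank is nevertheless correct, because its trace is one.

**Lemma 3.** $\frac{12}{13}D\le\check D\le\frac{13}{12}D$.

*Proof.* Let $\lambda_i$ and $\check\lambda_i$ be the ordered eigenvalues of $S$ and $\check S$, and let $\psi(x)=x^2/(x+\mu)$. Both matrices have unit trace, so
$$
\mu D=1-\sum_i\psi(\lambda_i),\qquad\mu\check D=1-\sum_i\psi(\check\lambda_i).
$$
For $x\ge0$ we have $0\le\psi'(x)\le2x/(x+\mu)$. By (4.1) and Weyl's inequality, $|\lambda_i-\check\lambda_i|\le2\epsilon\mu$. The mean value theorem gives $|D-\check D|\le4\epsilon(D+\check D)$, which is the claim. $\square$

The part of $J$ that is not visible on the input $\omega$ is measured by
$$
R:=\mu LT^{-1}L^*,\qquad\text{where }\ T:=\mu I+L^*\omega L .
$$
The matrix $R$ is unknown, and we do not try to estimate it. The next lemma shows that its pairings with $\Omega$ can be estimated, and this is all the procedure needs.

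**Lemma 4.** *We have*
$$
\|Z(\omega)-J\|_{\Omega,1}\le\frac{7\check h+\mu\check D}3 .
\tag{4.2}
$$
*Moreover, every maximizer $\nu$ in the definition of $\check h$ satisfies*
$$
\langle R,\nu\rangle\ge\frac{8\check h-\mu\check D}{18}.
\tag{4.3}
$$

*Proof.* Let $h:=\|R\|_{\Omega,1}=\max_{\nu\in\Omega}\langle R,\nu\rangle$. Let $M:=\omega^{1/2}L$, so that $S=MM^*$ and $T=\mu I+M^*M$. Denote
$$
A:=(S+\mu I)^{-1},\quad\check A:=(\check S+\mu I)^{-1},\quad G:=A-\mu A^2,\quad\check G:=\check A-\mu\check A^2 .
$$
Then $Z(\omega)=Z\omega^{1/2}\check G\omega^{1/2}Z$. Its noiseless counterpart is
$$
J^0:=J\omega^{1/2}G\omega^{1/2}J=L(I-\mu T^{-1})^2L^* .
$$
Since $0\preccurlyeq\mu T^{-1}\preccurlyeq I$,
$$
R\preccurlyeq J-J^0\preccurlyeq2R .
\tag{4.4}
$$

We will bound $Z(\omega)-J^0$ in terms of $h$ itself. Let $F:=J\omega^{1/2}A=LT^{-1}M^*$. Then $FF^*\preccurlyeq LT^{-1}L^*=R/\mu$, so $|F|_\Omega^2\le h/\mu$.

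Let $E:=S-\check S$ and $V:=I+\check AE$. By (4.1), $\|V-I\|_\infty\le2\epsilon$. The resolvent identity gives $\check A=VA=AV^*$. Consequently, $\check A-A=AV^*EA$ and $\check A^2=AV^*VA$. Thus
$$
\check G-G=ABA,\qquad B:=V^*E-\mu(V^*V-I),\qquad\|B\|_\infty\le(6\epsilon+8\epsilon^2)\mu\le7\epsilon\mu .
$$
Let $Q:=\check S\check A$, so that $\check G=Q\check A=QVA$. Expanding $Z=J+W$, we get
$$
Z(\omega)-J^0=FBF^*+(W\omega^{1/2}Q)VF^*+FV^*(W\omega^{1/2}Q)^*+W\omega^{1/2}\check G\omega^{1/2}W .
$$
The assumption of the theorem implies that $|W\omega^{1/2}X|_\Omega\le\epsilon\mu\|X\|_2$ for every $X$. Also, $\|Q\|_2^2\le{\rm tr}\,Q=\check D$ and $\|\check G^{1/2}\|_2^2={\rm tr}\,\check G\le\check D/\mu$. By (2.1),
$$
\|Z(\omega)-J^0\|_{\Omega,1}\le7\epsilon h+2\epsilon(1+2\epsilon)\sqrt{\mu\check Dh}+\epsilon^2\mu\check D\le\frac{h+\mu\check D}{10}=:\tau .
\tag{4.5}
$$

Now we use the constraints $\langle J,\nu\rangle=1$. Together with (4.4) and (4.5), they give, for all $\nu\in\Omega$,
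$$
\langle R,\nu\rangle-\tau\le1-\langle Z(\omega),\nu\rangle\le2\langle R,\nu\rangle+\tau .
\tag{4.6}
$$
The left inequality yields $h\le\check h+\tau$. By the definition of $\tau$, this implies $\tau\le(\check h+\mu\check D)/9$. By (4.4) and (4.5),
$$
\|Z(\omega)-J\|_{\Omega,1}\le2h+\tau\le2\check h+3\tau ,
$$
which proves (4.2). At a maximizer, the right inequality of (4.6) gives $\langle R,\nu\rangle\ge(\check h-\tau)/2$, which proves (4.3). $\square$

The progress of the procedure is measured by the function
$$
f(\omega):=\log\det(I+\mu^{-1}L^*\omega L)=\log\det(I+\mu^{-1}J_\omega).
$$

**Lemma 5.** *If $\check h>8\mu\check D$, then the update (3.1) increases $f$ by at least $1/4$.*

*Proof.* The update replaces $T$ by $T_1+tL^*\nu L$, where $T_1:=T-tL^*\omega L$ satisfies $0\prec T_1\preccurlyeq T$.

The eigenvalues $q_i$ of $T^{-1}L^*\omega L$ lie in $[0,1]$ and sum to $D$. For $0\le x\le1/2$, we have $\log(1-x)\ge-2x\log2$. By Lemma 3,
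$$
\log\det T_1-\log\det T=\sum_i\log(1-tq_i)\ge-2tD\log2\ge-\frac{13}{24}\log2 .
$$
By (4.3), $\langle R,\nu\rangle\ge\frac72\mu\check D$. Since $\det(I+X)\ge1+{\rm tr}X$ for $X\succcurlyeq0$,
$$
\frac{\det(T_1+tL^*\nu L)}{\det T_1}\ge1+t\,{\rm tr}(T^{-1}L^*\nu L)=1+\frac{t\langle R,\nu\rangle}\mu\ge\frac{15}8 .
$$
Finally, $\log\frac{15}8-\frac{13}{24}\log2>\frac14$. $\square$

We can now complete the proof of Theorem 4. For $0\le x\le1/\mu$,
$$
\log(1+x)\le\frac x{1+x}\bigl(1+\log(1+x)\bigr)\le\frac x{1+x}\log(e+e/\mu).
$$
Summing over the eigenvalues of $J_\omega/\mu$ gives $0\le f(\omega)\le r_\mu(J)\log(e+e/\mu)$ for all $\omega\in\Omega$. Lemma 5 then gives the bound on the number of updates.

At the final $\omega$, we have $\check h_\omega\le8\mu\check D$. By (4.2), $\|\check Z-J\|_{\Omega,1}\le19\mu\check D$. By Lemma 3, $19\check D\le21r_\mu(J)$. $\square$

## 5. Proof of Theorem 1

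By (2.3), it is enough to treat $H_\diamond^2$. As in [20], we apply Fano's method to a random channel. Here the unknown part of the channel acts on a small random subspace of inputs. A background of rank three keeps the outcome probabilities from being too small.

Let
$$
q:=r\wedge\lfloor N/2\rfloor,\qquad s:=q-3,\qquad k:=\lceil2q/m\rceil .
$$
Then $q\ge4\vee(r/3)$, $s\ge q/4$ and $k\le d\wedge s$. Since $k\le3(1\vee q/m)$,
$$
s^2/k\gtrsim r(r\wedge m).
\tag{5.1}
$$
For a matrix $A$ with $m$ columns, put ${\rm vec}A:=\sum_{i,j}A_{ij}e_i\otimes e_j$ and $[A]:=({\rm vec}A)({\rm vec}A)^*$. Note that ${\rm tr}_2[A]=AA^*$.

We use three independent random objects.

1. Split the first $k$ rows of a Haar unitary matrix $V$ of order $ms$ into $k\times m$ blocks $V_1,\dots,V_s$. Let $\Gamma:=\sum_{i=1}^s[V_i]$. Then ${\rm tr}_2\Gamma=I_k$ and $\mathbb E\Gamma=I_{km}/m$.
2. Let $U$ be a uniformly distributed $d\times k$ isometry, and let $\tilde U:=U\otimes I_m$.
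3. Let $A_1,A_2$ be $d\times m$ matrices with independent centered complex Gaussian entries of variance $c_0/m$, conditioned on $\|A_1\|_\infty^2+\|A_2\|_\infty^2\le1/2$. Since $d\le m$, the constant $c_0$ can be chosen so that this event has probability at least $1/2$.

For $\delta\in(0,1/2]$, let $A_3$ be the square root of $I_d-\delta UU^*-A_1A_1^*-A_2A_2^*$, padded with zeros to size $d\times m$. Define
$$
J_0:=[A_1]+[A_2]+[A_3],\qquad J:=J_0+\delta\tilde U\Gamma\tilde U^*,\qquad\bar J:=J_0+\frac\delta m\tilde U\tilde U^* .
$$
Then $J\in\mathcal C_r$ and $\bar J\in\mathcal C$. Also, $J-\bar J=\delta\Lambda$, where $\Lambda:=\tilde U(\Gamma-I_{km}/m)\tilde U^*$ has trace zero and is independent of $(A_1,A_2)$.

**Lemma 6.** *For every $T\in\mathcal S_N$,*
$$
\mathbb E\frac1{\langle[A_1]+[A_2],T\rangle}\le\frac{2m}{c_0},\qquad
\mathbb E\langle\Lambda,T\rangle^2\le\frac{4k^2}{sN^2}.
$$
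*Moreover, $\mathbb E\|\Lambda\|_2^2\le4k^2/s$.*

*Proof.* By convexity, we may assume that $T=uu^*$. Before conditioning, $\langle[A_1]+[A_2],T\rangle$ is $c_0/m$ times a sum of two independent standard exponential variables. The inverse of this sum has mean one. Conditioning at most doubles the expectation, which proves the first bound.

Let $p=ms$. The formula for fourth moments of a Haar unitary matrix [8] states that
$$
\mathbb E|\langle V,X\rangle|^2|\langle V,Y\rangle|^2=\frac{\|X\|_2^2\|Y\|_2^2+|\langle X,Y\rangle|^2}{p^2-1}-\frac{{\rm tr}(XX^*YY^*)+{\rm tr}(X^*XY^*Y)}{p(p^2-1)} .
$$
The subtracted term is nonnegative. For a unit vector $v\in\mathbb C^{km}$, we have $\langle\Gamma v,v\rangle=\sum_{i=1}^s|\langle V,X_i\rangle|^2$ with orthonormal matrices $X_i$. Hence
$$
{\rm Var}\langle\Gamma v,v\rangle\le\frac{s^2+s}{p^2-1}-\frac{s^2}{p^2}=\frac{s+m^{-2}}{p^2-1}\le\frac2{sm^2}.
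\tag{5.2}
$$
Next, $|\tilde U^*u|^2=\langle UU^*,{\rm tr}_2(uu^*)\rangle$ is a convex combination of variables $|U^*x|^2$ with $|x|=1$. Therefore
$$
\mathbb E|\tilde U^*u|^4\le\frac{k(k+1)}{d(d+1)}\le\frac{2k^2}{d^2}.
$$
Applying (5.2) conditionally on $U$ gives the second bound.

Finally, average (5.2) over a uniform unit vector $v$. By (2.5), this gives $\mathbb E\|\Lambda\|_2^2\le km(km+1)\cdot2/(sm^2)\le4k^2/s$. $\square$

Let $\mathbb P$ be the joint distribution of $(V,U,A_1,A_2)$, the design and the outcomes, when the outcomes are generated by $J$. Let $\mathbb Q$ be the same distribution with $\bar J$ in place of $J$. We claim that their Kullback–Leibler divergence satisfies
$$
K(\mathbb P\|\mathbb Q)\le\frac8{c_0}\,\frac{n\delta^2k^2}{s\sigma^2}.
\tag{5.3}
$$
The divergence is a sum over the $n$ experiments. Bounding each term by the $\chi^2$-divergence, we see that a tester (2.4) contributes at most
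$$
\delta^2\int\mathbb E\frac{\langle\Lambda,T_z\rangle^2}{\langle[A_1]+[A_2],T_z\rangle}\lambda(dz)\le\frac{2m\delta^2}{c_0}\int\mathbb E\langle\Lambda,T_z\rangle^2\lambda(dz).
\tag{5.4}
$$
Since $\lambda$ has mass $m$, Lemma 6 gives (5.3) with $\sigma^2=d^2$ for every nonadaptive design.

In the Pauli design, $P=I_N$ contributes nothing. For $P\ne I_N$, we have $T_\pm=(I_N\pm P)/N$, so $\langle\Lambda,T_\pm\rangle^2=\langle\Lambda,P\rangle^2/N^2$. The average of this over $P$ is $\|\Lambda\|_2^2/N^3$. By (5.4) and Lemma 6, (5.3) holds with $\sigma^2=N^3/m^2=d^3m$.

Now let $\hat J\in\mathcal C$ be an estimator. Consider the density matrices
$$
S(\Gamma):=\frac{\tilde U^*J\tilde U}k=\frac{\tilde U^*J_0\tilde U+\delta\Gamma}k,\qquad\hat S:=\frac{\tilde U^*\hat J\tilde U}k .
$$
Up to an isometry, they are the outputs for $w=UU^*/k$. Hence $H^2(\hat S,S(\Gamma))\le H^2_\diamond(\hat J,J)$. Let
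$$
\mathcal A:=\{H^2(\hat S,S(\Gamma))\le\delta/20\}.
$$

Under $\mathbb Q$, the matrix $V$ is independent of $(U,A_1,A_2,\hat S)$. Condition on these variables. If $\mathcal A$ can occur, fix a value $\Gamma'$ for which it does. Let $\Pi$ be the orthogonal projection onto the range of $S(\Gamma')$. It has rank at most $q$, and its range contains that of $\tilde U^*J_0\tilde U$.

For any density matrix $S$, we have $\|S^{1/2}S(\Gamma')^{1/2}\|_1\le\|S^{1/2}\Pi\|_2$. This implies $H^2(S,S(\Gamma'))\ge1-{\rm tr}(\Pi S)$. On $\mathcal A$, the triangle inequality for $H$ therefore gives
$$
\delta\Bigl(1-\frac{{\rm tr}(\Pi\Gamma)}k\Bigr)=1-{\rm tr}(\Pi S(\Gamma))\le H^2(S(\Gamma),S(\Gamma'))\le\frac\delta5 .
$$
Thus $g(V):=({\rm tr}\,\Pi\Gamma)^{1/2}\ge\sqrt{4k/5}$ on $\mathcal A$. On the other hand, $\mathbb Eg\le\sqrt{q/m}\le\sqrt{k/2}$.

The function $g(V)=(\sum_i|\Pi\,{\rm vec}V_i|^2)^{1/2}$ is $1$-Lipschitz in the Hilbert–Schmidt norm. A $1$-Lipschitz function of a Haar unitary matrix of order $p$ exceeds its mean by $t$ with probability at most $e^{-pt^2/12}$ [17, Corollary 17]. Consequently,
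$$
\mathbb Q(\mathcal A)\le e^{-b},\qquad b:=\frac{skm}{400}\ge\frac1{50}.
$$

Choose
$$
\delta:=c\,\sigma s\sqrt{\frac m{kn}}\ \bigwedge\ \frac12 ,
$$
with $c$ so small that (5.3) gives $K(\mathbb P\|\mathbb Q)\le10^{-4}b$. If $b\ge2$, Fano's inequality gives
$$
\mathbb P(\mathcal A)\le\frac{K(\mathbb P\|\mathbb Q)+\log2}b\le\frac12 .
$$
If $b<2$, Pinsker's inequality gives $\mathbb P(\mathcal A)\le e^{-1/50}+10^{-2}<0.995$.

In both cases, $H_\diamond^2(\hat J,J)>\delta/20$ with probability at least $1/200$ for the random channel $J$, and hence for some fixed $J\in\mathcal C_r$. By (5.1), $\delta\gtrsim\varepsilon_n(r)$. $\square$

## 6. Comments on computational aspects of the problem

We count arithmetic operations and charge $O(N^3)$ for an eigendecomposition in $\mathbb H_N$. Forming $\hat Z$ takes $O(nN^2)$ operations.

One step of the greedy procedure consists of a projection onto $\mathcal S_N$, a few matrix products and a maximization over $\Omega$. The projection needs one eigendecomposition [24, Section 5]. For channels, the maximizer is $xx^*\otimes I_m$, where $x$ is an eigenvector for the smallest eigenvalue of the $d\times d$ matrix ${\rm tr}_2Z(\omega)$. Thus, for $J\in\mathcal C_r$, on the event of Lemma 2, $\check J$ is computed in
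$$
O\bigl(nN^2+rN^3\log(e+e/\mu)\bigr)
$$
operations. For $r\le m$, this is the entire cost of $\hat J$. For larger ranks, one may also have to solve a semidefinite program of size polynomial in $N$ to accuracy $\mu$. The injective norm is never evaluated.

The equality constraints are what make the search for a new input possible, through (4.6). To see their role, let $d=m$ and consider the class $\mathcal Q$ of matrices $J\succcurlyeq0$ of rank at most one with ${\rm tr}_2J\preccurlyeq I_d$. If running time is ignored, (1.1) remains true for this class: every $J'\in\mathcal Q$ with $\|Z-J'\|_\vee\le\eta$ satisfies $\|J'-J\|_\diamond\le4\eta$.

In the tensor PCA problem of order four [19], one has to distinguish $Y=G$ from $Y=\beta x^{\otimes4}+G$. Here $x\in\mathbb R^d$ is an unknown unit vector and $G$ has independent standard normal entries. It is conjectured that, for every $a>0$, this is impossible in polynomial time when $\beta\le d^{1-a}$ (see [4] for a reduction from a hypergraph planted clique problem).

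**Proposition 1.** *Suppose that a polynomial time algorithm, given $Z$ and $\eta$, returns a matrix $\tilde J$ such that $\|\tilde J-J\|_\diamond\le K_d\,\eta$ whenever $J\in\mathcal Q$ and $\|Z-J\|_\vee\le\eta$. Then tensor PCA with $\beta=CK_d\sqrt d$ can be solved in polynomial time, with error probability at most $e^{-d}$. In particular, the conjecture rules out $K_d=O(d^{1/2-a})$ for every $a>0$.*

*Proof.* View $Y$ as a $d^2\times d^2$ matrix and put $Z=(Y+Y^*)/(2\beta)$. Under the two hypotheses, let $J=0$ and $J=xx^*\otimes xx^*$, respectively. Both matrices belong to $\mathcal Q$, and their diamond norms are $0$ and $1$.

The net argument of Lemma 2, with Gaussian tails, gives $\|G\|_\vee\le C'\sqrt d$ with probability at least $1-e^{-d}$. On this event, $\|Z-J\|_\vee\le\eta:=C'\sqrt d/\beta$. For $C=4C'$, we get $\|\tilde J-J\|_\diamond\le1/4$. The hypotheses are then separated by $\|\tilde J\|_\diamond$, which can be approximated by semidefinite programming [22, Section 3.3]. $\square$

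Theorem 4 places no restriction on the dimensions or the rank. The minimax rates are established here for $d\le m$, $m\ge8$ and $r\ge4$. We have not determined the optimal rates for $r\le3$ or for inputs of much larger dimension than the outputs, nor the exact logarithmic factor for the relative entropy.

## References

[1] A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. In *Advances in Neural Information Processing Systems*, 2015.

[2] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] C. Bravo-Prieto, W. Gong and A. A. Mele. Quantum memory advantage for quantum process tomography. arXiv:2607.13476, 2026.

[4] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. In *Conference on Learning Theory*, 2020.

[5] K. Chen, F. Girardi, A. Oufkir, N. Yu and Z. Zhang. Quantum channel tomography: optimal bounds and a Heisenberg-to-classical phase transition. arXiv:2604.17369, 2026.

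[6] K. Chen and A. Oufkir. Near-optimal incoherent tomography of low-rank quantum channels. arXiv:2609.23752, 2026.

[7] G. Chiribella, G. M. D'Ariano and P. Perinotti. Theoretical framework for quantum networks. *Physical Review A*, 80:022339, 2009.

[8] B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Communications in Mathematical Physics*, 264:773–795, 2006.

[9] S. T. Flammia, D. Gross, Y.-K. Liu and J. Eisert. Quantum tomography via compressed sensing: error bounds, sample complexity and efficient estimators. *New Journal of Physics*, 14:095022, 2012.

[10] P. E. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. *Quantum*, 7:1102, 2023.

[11] S. Friedland and L.-H. Lim. Nuclear norm of higher-order tensors. *Mathematics of Computation*, 87:1255–1281, 2018.

[12] M. Guţă, J. Kahn, R. Kueng and J. A. Tropp. Fast state tomography with optimal error bounds. *Journal of Physics A*, 53:204001, 2020.

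[13] G. Gutoski. On a measure of distance for quantum strategies. *Journal of Mathematical Physics*, 53:032202, 2012.

[14] C. Hirche and M. Tomamichel. Quantum Rényi and $f$-divergences from integral representations. *Communications in Mathematical Physics*, 405:208, 2024.

[15] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

[16] V. Koltchinskii and D. Xia. Optimal estimation of low rank density matrices. *Journal of Machine Learning Research*, 16:1757–1792, 2015.

[17] E. Meckes and M. Meckes. Spectral measures of powers of random matrices. *Electronic Communications in Probability*, 18, no. 78, 2013.

[18] A. A. Mele and L. Bittel. Optimal learning of quantum channels in diamond distance. arXiv:2512.10214, 2025.

[19] A. Montanari and E. Richard. A statistical model for tensor PCA. In *Advances in Neural Information Processing Systems*, 2014.

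[20] A. Oufkir. Sample-optimal quantum process tomography with non-adaptive incoherent measurements. arXiv:2301.12925, 2023.

[21] T. Surawy-Stepney, J. Kahn, R. Kueng and M. Guţă. Projected least-squares quantum process tomography. *Quantum*, 6:844, 2022.

[22] J. Watrous. *The Theory of Quantum Information*. Cambridge University Press, 2018.

[23] H. P. Wynn. The sequential generation of $D$-optimum experimental designs. *Annals of Mathematical Statistics*, 41:1655–1664, 1970.

[24] D. Xia and V. Koltchinskii. Estimation of low rank density matrices: bounds in Schatten norms and other distances. *Electronic Journal of Statistics*, 10:2717–2745, 2016.
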